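\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecv}{\varepsilon_{\mathrm{cv}}}

\begin{document}
\title{How Far from Optimal Are Wait-Time Policies for Spot Instances?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhuyan, Bhatia, Kodialam and Lakshman schedule a stream of jobs on spot instances (cost $1$) and on-demand instances (cost $k$) under a bound on average delay. Their policies serve jobs in arrival order and give each job a joining probability and a random maximal wait-time. We ask by what factor an unrestricted online scheduler can undercut the best such policy under the same delay bound. Throughout, jobs form a renewal process independent of the spot arrivals. For renewal spot arrivals and Poisson jobs, the worst-case factor is exactly the root $\omega_k\sim\ln k$ of $\omega=1+(k-1)e^{-\omega}$, about $2.10$ at $k=10$. With general renewal jobs it lies between $\omega_k$ and $2\omega_k$. For the queue-length caps that their algorithm learns, it is $k$. If spot arrivals are only assumed stationary, the factor for their policy class grows to $\Theta(\sqrt k)$. Serving the newest job first brings it back to exactly $\omega_k$, even against a scheduler that knows the future.
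\end{abstract}

\section{Introduction}

Spot instances let a cloud user pay with delay instead of money. A job can wait for a cheap instance to appear, or it can run at once on an on-demand instance at $k$ times the price. A user with a fixed budget for average delay has to decide which jobs should spend it.

Bhuyan et al.~\cite{source} model this decision with two renewal streams, one of jobs and one of spot instances. They optimize over a class $\cP$ of policies in which a job looks at the queue length, decides whether to join, and draws a maximal wait-time. They then propose a three-phase policy, which is a fractional cap on the queue length, and an algorithm that learns the cap. These policies are easy to run, but they ignore the history of spot arrivals. Their paper does not bound what is lost by doing so.

\textbf{\textit{Main Contributions:}} We call the ratio between the best cost in a class and the best online cost, under the same delay bound, the \emph{gap} of the class. Table~\ref{tab:results} lists the worst-case gaps that we prove.

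For renewal spot arrivals, we build an instance with light Poisson traffic and rare, long outages (Theorem~\ref{thm:lower}). Suppose $0<y<1$. Up to an arbitrarily small error, an online scheduler sends a fraction $y$ of the jobs to on-demand instances, every policy in $\cP$ sends at least $y(1+\ln(1/y))$, and every queue-length cap sends all of them. We then show that no instance with Poisson jobs and renewal spots is worse for $\cP$. For general renewal jobs the same bound holds with $2y$ in place of $y$ (Theorem~\ref{thm:upper}). One wait-time distribution, used at every queue length, suffices for these guarantees.

The logarithmic bound depends on the independence of spot inter-arrival times. For stationary spot arrivals, the worst-case gap of $\cP$ is of order $\sqrt k$ (Theorem~\ref{thm:fcfs}). The cause is the service order: with last-come-first-served (LCFS) in place of first-come-first-served (FCFS), it is again $\omega_k$ (Theorem~\ref{thm:lcfs}).

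\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Class} & \textbf{Jobs} & \textbf{Spots} & \textbf{Worst-case gap}\\
\hline
Queue-length caps & Poisson & renewal & $k$\\
$\cP$ & Poisson & renewal & $\omega_k$\\
$\cP$ & renewal & renewal & in $[\omega_k,2\omega_k]$\\
$\cP$ & renewal & stationary & $\Theta(\sqrt k)$\\
$\cP$ with LCFS & renewal & stationary & $\omega_k$\\
\hline
\end{tabular}
\caption{Suprema over arrival laws and delay bounds}
\label{tab:results}
\end{table}

\section{Model and Preliminaries}

\subsection{Analytical model}
Jobs $0,1,2,\dots$ arrive at times $0=a_0<a_1<\cdots$ to an initially empty system. The inter-arrival times $A_j=a_{j+1}-a_j$ are IID copies of $A>0$, with finite mean $1/\lambda$. Spot instances, or \emph{spots}, form an infinite time-stationary point process of finite rate $\mu$, independent of the jobs. Those after time $0$ arrive at $s_1\le s_2\le\cdots$. In Section~\ref{sec:renewal} the spots are a renewal process with inter-arrival time $S>0$, as in~\cite{source}. In Section~\ref{sec:correlated} they may be correlated and may arrive together.

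We write $R$ for the time from a job's arrival to the next spot. By stationarity its law is the same for all jobs. Also, for fixed $t$, almost surely no spot arrives at any time $a_j+t$.

A spot that finds jobs waiting serves one of them at cost $1$. A spot that finds none is lost. At any time a job can be \emph{offloaded} to an on-demand instance at cost $k>1$. Let $T_j$ be the time job $j$ waits, however it leaves. Among the first $n$ jobs, let $L_n$ be the number offloaded, and put $H_n=\sum_{j<n}T_j$. A scheduler is \emph{feasible} for the delay bound $\delta>0$ if $\limsup_n\E[H_n]/n\le\delta$. Its offload rate and its cost per job are
\[
\ell=\limsup_n\E[L_n]/n,\qquad C(\ell)=1+(k-1)\ell .
\]

An \emph{online} scheduler acts on the arrivals seen so far and an independent random seed. A \emph{clairvoyant} scheduler also sees all future arrivals. Every scheduler may be tuned to the arrival laws and to $\delta$.

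A policy in $\cP$ uses FCFS. A job that finds $i$ jobs waiting independently draws a maximal wait-time $X$ from a law $F_i$ on $[0,\infty]$, and is offloaded unless it is served within time $X$. The joining probabilities of~\cite{source} are represented by atoms at $0$. We speak of a \emph{timer policy} when all $F_i$ are equal, and of an \emph{admission policy} when every $F_i$ is supported on $\{0,\infty\}$. The three-phase policies of \cite[Theorem~4]{source}, among which Algorithm~1 of that paper searches, are admission policies.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Infimum of $\ell$ over feasible}\\
\hline
$\eps$ & online schedulers\\
$\ecv$ & clairvoyant schedulers\\
$\ell_{\cP}$ & policies in $\cP$\\
$\ell_{\rm adm}$ & admission policies\\
$\ell_{\rm LCFS}$ & policies as in $\cP$, but served LCFS\\
\hline
\end{tabular}
\caption{Optimal offload rates}
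\label{tab:notation}
\end{table}

With the notation of Table~\ref{tab:notation}, the gap of $\cP$ is $C(\ell_\cP)/C(\eps)$, and similarly for the other classes.

\subsection{Offered waits}
Let $f_j$ be the index of the first spot after $a_j$. Let $I_j=1$ if job $j$ is served by a spot, and $I_j=0$ otherwise. Under FCFS, the spot that job $j$ gets if it stays has index $p_j$, where
\begin{equation}\label{eq:pointer}
p_0=f_0,\qquad p_{j+1}=\max\{p_j+I_j,\ f_{j+1}\}.
\end{equation}
Its \emph{offered wait} is $V_j=s_{p_j}-a_j$. Under a timer policy, $X_j$ is independent of $V_j$, $I_j=\one\{V_j\le X_j\}$ and $T_j=\min\{V_j,X_j\}$.

For Poisson jobs we use the compensator identity~\cite{bremaud}
\begin{equation}\label{eq:poisson}
\E\sum_{j=1}^nY(a_j)=\lambda\,\E\int_0^{a_n}Y(t)\,dt .
\end{equation}
It holds for every $Y\ge0$ that is predictable for the filtration generated by past job arrivals, the entire spot process and the seed.

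\subsection{A wait-time distribution for a given delay}
Define the continuous nondecreasing function
\[
\varphi(y)=\int_0^1\min\{1,y/u\}\,du ,\qquad y\ge0 .
\]
It equals $y(1+\ln(1/y))$ on $(0,1]$ and $1$ beyond. By concavity it lies below its tangent $\omega_ky+e^{-\omega_k}$. Since $\omega_k=1+(k-1)e^{-\omega_k}$, this gives
\begin{equation}\label{eq:omega}
C(\varphi(y))\le\omega_k\,C(y),
\end{equation}
with equality at $y=e^{-\omega_k}$.

\begin{lemma}\label{lem:timer}
Let $Z\in(0,\infty]$ be random, and let $y>0$ satisfy
$\int_0^\infty(\p(Z>t)-y)^+dt\le\delta$. Let $X$ be independent of $Z$, with
\begin{equation}\label{eq:timer}
\p(X\le t)=\min\{1,\ y/\p(Z>t)\},\qquad t\ge0 .
\end{equation}
Then $X$ is finite, $\E[\min\{X,Z\}]\le\delta$ and $\p(X<Z)\le\varphi(y)$.
\end{lemma}

The integral is the average delay of a job that sees its wait $Z$ in advance and refuses the longest fraction $y$ of waits. The lemma matches that delay without seeing $Z$.

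\begin{proof}
The integral is finite, so $\p(Z=\infty)\le y$ and \eqref{eq:timer} tends to $1$. We have $\p(\min\{X,Z\}>t)=(\p(Z>t)-y)^+$, which gives the delay bound. With $\bar F(z)=\p(Z\ge z)$,
\[
\p(X<Z)=\E[\min\{1,y/\bar F(Z)\}].
\]
Since $\p(\bar F(Z)\le u)\le u$ for all $u$, this is at most $\varphi(y)$.
\end{proof}

\section{The gap under renewal spot arrivals}\label{sec:renewal}

\subsection{An instance with outages}
\begin{theorem}\label{thm:lower}
For every $y\in(0,1)$ and $\eta>0$ there is an instance with Poisson jobs and renewal spots, with $S$ bounded, in which
\begin{gather*}
\eps\le y+\eta,\qquad \ell_{\rm adm}\ge1-\eta,\\
\min\{\ell_\cP,\ell_{\rm LCFS}\}\ge\varphi(y)-\eta .
\end{gather*}
\end{theorem}

A scheduler that remembers the last spot arrival detects each outage once. Under a policy in $\cP$, every job has to detect the outage again by waiting, and those waits use up the delay budget.

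\begin{proof}
Let $\tau=\ln(1/y)$, $b\ge2$ and $M=\tau+b$. Take
\[
\p(S>t)=\begin{cases}e^{-t}&0\le t<\tau\\ y/b&\tau\le t<M\\0&t\ge M\end{cases}
\]
and $\delta=\int_0^\tau te^{-t}dt=1-\varphi(y)$. Then $\E[S]=1$, so $R$ has density $\p(S>t)$.

\emph{An online scheduler.} Keep at most one job waiting. If no spot has come within time $\tau$ of the last one, offload the waiting job and all arrivals until the next spot. Also offload the jobs that precede the first spot; they do not affect long-run averages.

A job that arrives at time $t$ into a spot interval of length $S$ waits at most $(\min\{S,\tau\}-t)^+$. The mean wait is therefore at most $\frac12\E[\min\{S,\tau\}^2]=\delta$. A job is offloaded only if it arrives in an interval of length $M$, or within time $\tau$ of the previous job. Hence
\begin{equation}\label{eq:online}
\eps\le y(1+\tau/b)+\lambda\tau .
\end{equation}

\emph{Wait-time policies.} Fix a feasible policy $(F_i)$, with either service order. Call job $j$ \emph{isolated} if it finds the queue empty and $A_j>M$. Applying \eqref{eq:poisson} to the queue length $N(t-)$ gives $\E\sum_{j=1}^nN(a_j-)\le\lambda\E[H_n]$. So the long-run fraction of jobs that are not isolated is at most $\beta=\lambda(\delta+M)$.

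Give every job an independent draw $X\sim F_0$, which it uses if it finds the queue empty. An isolated job is served exactly when $R\le X$, and it waits $\min\{R,X\}$. As $R\le M$,
\begin{equation}\label{eq:isolated}
\begin{split}
1-\ell&\le\p(R\le X)+\beta,\\
\E[\min\{R,X\}]&\le\delta+\beta M .
\end{split}
\end{equation}
Now $\p(R\le t)\le\E[\min\{R,t\}]$ for all $t\in[0,\infty]$. For $t\le\tau$ both sides equal $1-e^{-t}$. Between $\tau$ and $\tau+u\le M$, the left side grows by $yu/b$, and the right side grows by $y(u-u^2/(2b))\ge yu/2$. Both are constant after $M$. Thus \eqref{eq:isolated} gives
\begin{equation}\label{eq:blind}
\ell\ge\varphi(y)-\beta(M+1).
\end{equation}

For an admission policy, $\p(R\le X)=\E[\min\{R,X\}]/\E[R]$. Since $\E[R]\ge yb/2$,
\begin{equation}\label{eq:adm}
1-\ell\le\frac{2(\delta+\beta M)}{yb}+\beta .
\end{equation}
In \eqref{eq:online}, \eqref{eq:blind} and \eqref{eq:adm}, choose first $b$ large and then $\lambda$ small.
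\end{proof}

\begin{remark}
As $\lambda\to0$, $\p(A\le S)/\lambda\to1>\delta$. The instance therefore lies in the low-delay regime of \cite[Theorem~2]{source}, and $C(\varphi(y))$ is the cost $k-(k-1)\mu\delta$ stated there. For $k=10$ and $y=e^{-\omega_k}$, this cost is about $4.41$, while the online cost approaches $2.10$.
\end{remark}

\subsection{A matching upper bound}
\begin{theorem}\label{thm:upper}
For renewal jobs, renewal spots and every $\delta>0$,
\[
\ell_\cP\le\varphi(2\eps).
\]
If the jobs are Poisson, then $\ell_\cP\le\varphi(\eps)$. Both bounds hold with $\cP$ restricted to timer policies.
\end{theorem}

There is no restriction on the load, and no moment assumption beyond finite means. Together with Theorem~\ref{thm:lower}, this gives the first three rows of Table~\ref{tab:results}.

\begin{corollary}\label{cor:gap}
For renewal spots, the worst-case gap of $\cP$ is $\omega_k$ with Poisson jobs, and lies in $[\omega_k,2\omega_k]$ with renewal jobs. With Poisson jobs and renewal spots, both $C(\ell_{\rm adm})/C(\eps)$ and $C(\ell_{\rm adm})/C(\ell_\cP)$ have supremum $k$.
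\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, \eqref{eq:omega}, $C(2\eps)\le2C(\eps)$, and the fact that all costs lie in $[1,k]$. For the lower bound on $\cP$, take $y=e^{-\omega_k}$ and $\eta\to0$ in Theorem~\ref{thm:lower}. For admission policies take $y,\eta\to0$, and note that $\eps\le\ell_\cP\le\varphi(y+\eta)\to0$.
\end{proof}

\begin{remark}
Corollary~1 of~\cite{source}, and the remark after its Theorem~4, state that admission policies are optimal when $S$ is bounded. Corollary~\ref{cor:gap} shows that these statements need a further hypothesis, since our instances have bounded $S$. The derivation in~\cite{source} bounds a job's wait by a fresh copy of $S$. The actual wait is the residual time $R$, whose mean can be far larger.
\end{remark}

The proof of Theorem~\ref{thm:upper} passes through an auxiliary model. A \emph{preview scheduler} uses FCFS and, when job $j$ arrives, is shown all spots up to $s_{p_j}$. It must immediately either commit the job to waiting $V_j$ or offload it. The \emph{threshold rule} $\tau$ commits exactly when $V_j\le\tau$. We compare online schedulers with preview schedulers, show that threshold rules are optimal among the latter, and then imitate a threshold rule using Lemma~\ref{lem:timer}. Below, $x$ is a price for offloading, in units of delay.

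\begin{lemma}\label{lem:convert}
For every feasible online scheduler and $x>0$, there is a preview scheduler that commits only when $V_j\le x$ and whose totals satisfy, almost surely for every $n$,
\[
H_n'+xL_n'\le H_n+2xL_n .
\]
\end{lemma}
\begin{proof}
Simulate the online scheduler. Let $D(t)$ be the preview queue length minus the online queue length. Commit job $j$ if $V_j\le x$ and $D(a_j-)\le0$.

Fix $n$ and count only the first $n$ jobs in both queues. This does not change $D$ before $a_n$. Let an arriving job enter both queues, and process the preview decision before any other event at that instant. Then $D$ starts and ends at $0$ and moves by unit steps. It rises at an online offload, and at a spot used (on these jobs) only by the online scheduler. It falls at a preview offload, and at a spot used only by the preview scheduler.

For each integer $i\ge1$, call the maximal intervals with $D\ge i$ \emph{high} and those with $D\le-i$ \emph{low}, allowing length zero. Then $H_n'-H_n=\int D\,dt$ is the total length of the high intervals minus that of the low intervals.

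A spot used only by the online scheduler finds the preview queue empty. So it occurs when $D<0$, and it closes a low interval. Every high interval is therefore opened by an online offload, and there are at most $L_n$ of them. During a high interval the preview queue is nonempty and accepts no job. The interval thus lasts at most $x$.

The spots used only by the online scheduler outnumber those used only by the preview scheduler by $L_n'-L_n$. Hence at least $L_n'-L_n$ low intervals are opened by a preview offload and closed by a spot that the preview scheduler leaves unused. Such an offload occurs with $D\le0$, so it has $V_j>x$. All spots in $(a_j,a_j+x]$ are then claimed by committed jobs, and the interval lasts more than $x$. We conclude that $H_n'-H_n\le xL_n-x(L_n'-L_n)$.
\end{proof}

\subsection{Optimal thresholds}
For $x\ge0$ and a function $r$ on $[0,\infty)$, define
\[
\Gamma r(v)=\E[g(v-A)-\min\{A,v\}],\qquad v\ge0,
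\]
where $g(u)=\E[r(u+S)]$ for $u\ge0$ and $g(u)=x$ for $u<0$.

Suppose $r$ is nonincreasing and $0\le r(v)\le(x-v)^+$. Then $g$ and $\Gamma r$ are nonincreasing. The expression inside the expectation equals $x-v$ if $A>v$, and is at most $\max\{x-v,-A\}$ otherwise. So $(\Gamma r)^+$ has the two properties assumed of $r$. As $\Gamma$ is monotone, iterating $r\mapsto(\Gamma r)^+$ from $0$ gives an increasing sequence. Its limit $r_x$ satisfies
\[
r_x=c_x^+,\qquad c_x:=\Gamma r_x .
\]
The function $c_x$ is nonincreasing, with $c_x(0)=x$ and $c_x(v)<0$ for $v>x$. Induction over the iterates gives $|c_x(v)-c_{x'}(v)|\le|x-x'|$.

Call $\tau$ \emph{$x$-optimal} if $c_x\ge0$ on $[0,\tau)$ and $c_x\le0$ on $(\tau,\infty)$. Any such $\tau$ is at most $x$. Put $J_x=x-\E[r_x(R)]$.

\begin{lemma}\label{lem:threshold}
Fix $x>0$. Every preview scheduler that commits only when $V_j\le x$ satisfies
\[
\E[H_n+xL_n]\ge nJ_x-O(1).
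\]
For an $x$-optimal threshold rule, $\E[H_n+xL_n]=nJ_x+O(1)$.
\end{lemma}
\begin{proof}
Drop the subscript $x$. Write $\cA f(v)=\E[f(v-A)]$ and $\cS f(v)=\E[f(v+S)]$. These operators commute. For $v\ge0$ define
\[
\zeta=\sum_{i\ge0}\cA^ic^-,\qquad \Delta(v)=x-v-\cS r(v)+\zeta(v),
\]
where $c^-=r-c$, and where $c^-,\zeta,\Delta$ vanish at negative arguments. Renewal functions are finite, so $\zeta$ and $\Delta$ are locally bounded. By the definition of $\Gamma$,
\[
\alpha(v):=x-v-\cA\Delta(v)=c(v)-\cA\zeta(v).
\]
If $c(v)\ge0$, then $\zeta=0$ on $[0,v]$ and $\alpha(v)=c(v)$. Otherwise $\alpha(v)\le c(v)<0$. So $\alpha$ has the sign of $c$, and $\alpha^+=r$. Moreover $\zeta=c^-+\cA\zeta=r-\alpha$, which gives
\begin{equation}\label{eq:delta}
\Delta=\cA\Delta+r-\cS r\quad\text{on }[0,\infty).
\end{equation}

Next define bounded functions on $[0,\infty)$ by
\[
w_0=\sum_{i\ge0}\cS^i(\Delta\one_{[0,x]}),\qquad w_{m+1}=\cA w_m+r .
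\]
Each $w_m$ is extended to $v<0$ as its expected value at the first nonnegative term of $v+S_1,\,v+S_1+S_2,\dots$, where the $S_i$ are IID copies of $S$. We claim that
\begin{equation}\label{eq:w}
w_m-\cS w_m=\Delta\quad\text{on }(-\infty,x].
\end{equation}
At negative arguments both sides are zero. On $[0,x]$ the claim holds for $m=0$ by definition, and passes from $m$ to $m+1$ by \eqref{eq:delta}.

Condition on what the scheduler knows when it decides on job $j$. Then $A_j$ and the spot inter-arrival times after $s_{p_j}$ are fresh independent samples. If job $j$ is offloaded, $w_m(V_{j+1})$ has conditional mean $\cA w_m(V_j)$. If it is committed, the mean is $\cA\cS w_m(V_j)=\cA w_m(V_j)-\cA\Delta(V_j)$, by \eqref{eq:w}. Therefore
\begin{multline*}
\E[I_j(x-V_j)+w_m(V_{j+1})]\\
=\E[w_{m+1}(V_j)]-\E[r(V_j)-I_j\alpha(V_j)].
\end{multline*}
The last expectation is nonnegative. It is zero for an $x$-optimal threshold $\tau$, since $V_j\ne\tau$ almost surely. Summing over $j<n$ with $m=n-1-j$,
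\[
nx-\E[H_n+xL_n]\le\E[w_n(V_0)]-\E[w_0(V_n)],
\]
with equality for such a threshold.

Finally, $V_0$ has the law of $R$, and so does $V_1$ when job $0$ is always offloaded. Thus $\E[\cA w_m(R)]=\E[w_m(R)]$, and $\E[w_n(V_0)]=\E[w_0(R)]+n\E[r(R)]$.
\end{proof}

For Poisson jobs, a potential function removes the factor $2$ that Lemma~\ref{lem:convert} introduces.

\begin{lemma}\label{lem:poisson}
For Poisson jobs and $x>0$, every feasible online scheduler satisfies $\E[H_n+xL_n]\ge nJ_x-O(1)$.
\end{lemma}
\begin{proof}
In this case
\[
c(v)=xe^{-\lambda v}+\int_0^ve^{-\lambda(v-u)}(\lambda\cS r(u)-1)\,du .
\]
So $r=c^+$ is absolutely continuous, $r(0)=x$, and almost everywhere
\begin{equation}\label{eq:ode}
-r'\le1+\lambda(r-\cS r).
\end{equation}
Indeed, equality holds where $c>0$, and $r=\cS r=0$ elsewhere.

Let $N(t)$ be the queue length, and let $R_i(t)$ be the time from $t$ to the $i$th spot after $t$. Set $\Psi(t)=\sum_{i=1}^{N(t)}r(R_i(t))\ge0$. A job arrival raises $\Psi$ by $r(R_{N(t-)+1}(t))\le x$. A spot service lowers it by $x$, and an offload does not raise it. Between events, \eqref{eq:ode} gives
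\[
\Psi'\le N+\lambda\sum_{i=1}^N\big(r(R_i)-\cS r(R_i)\big).
\]
The difference $R_{i+1}(t)-R_i(t)$ is a copy of $S$, independent of $R_i(t)$ and of the history up to $t$. Given that history, the last sum therefore has the same mean as $r(R_1)-r(R_{N+1})$. By \eqref{eq:poisson}, the arrivals of jobs $1,\dots,n$ add $\lambda\E\int_0^{a_n}r(R_{N+1})\,dt$ to $\E[\Psi]$, which cancels the negative term. The term in $R_1$ contributes $n\E[r(R)]$. If $Q$ jobs are served by spots before $a_n$, we obtain
\[
x\E[Q]\le x+\E\int_0^{a_n}N\,dt+n\E[r(R)].
\]

Another $n-L_n-Q$ of the first $n$ jobs are served after $a_n$. Each uses a spot in $(a_n,a_n+x]$ or waits at least $x$ after $a_n$. Hence
\[
x\E[n-L_n-Q]\le\mu x^2+\E[H_n]-\E\int_0^{a_n}N\,dt .
\]
Adding the last two inequalities proves the lemma.
\end{proof}

\subsection{From thresholds to wait-times}
To meet the delay bound, we need the delay of a threshold rule to vary continuously.

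\begin{lemma}\label{lem:regular}
Under the threshold rule $\tau$, $V_j$ converges in total variation to a random variable $V^\tau$. The function $d_\tau=\E[V^\tau\one\{V^\tau\le\tau\}]$ is continuous on $[0,\infty)$, and $d_0=0$.
\end{lemma}
\begin{proof}
If $A$ and $S$ equal the same constant, then $V_j=V_0$ for all $j$. This variable is uniformly distributed, and the claims follow. So assume that $S-A$ is not identically zero.

Let $u_j$ be the index of the first spot after $a_j+\tau$. The rule has $I_j=\one\{p_j<u_j\}$, so \eqref{eq:pointer} maps $[f_j,u_j]$ monotonically into $[f_{j+1},u_{j+1}]$. Run it from both $f_0$ and $u_0$. While the two runs differ, the lower one commits, so their difference never increases.

If they never meet, the difference is eventually a positive constant. From then on the lower run has $p_{j+1}=p_j+1$ and $V_j\le\tau$. So for some integer $i$, $s_{j+i}-a_j\in[0,\tau]$ for all large $j$. For each $i$ this has probability zero, because a random walk with step $S-A$ is unbounded. The runs therefore meet almost surely.

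Extend both arrival processes into the past, as in Loynes's construction~\cite{loynes}. By stationarity and monotonicity, there is almost surely an $m$ such that all runs started in $[f_{-m},u_{-m}]$ at job $-m$ agree at job $0$. Let $V^\tau$ be their common offered wait. For fixed $m$, the run from $f_{-m}$ gives job $0$ an offered wait with the law of $V_m$. This proves convergence.

For fixed $\tau$, almost surely $u_{-m},\dots,u_0$ do not change under small enough changes of $\tau$. Then neither $V^\tau$ nor the decision on job $0$ changes. Bounded convergence gives continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\theta=1$ for Poisson jobs and $\theta=2$ otherwise. Take a feasible online scheduler with offload rate $\ell$, and any $y>\theta\ell$. Write $\ell_\tau=\p(V^\tau>\tau)$. By Lemmas~\ref{lem:convert}--\ref{lem:regular}, for every $x>0$ and every $x$-optimal $\tau$,
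\begin{equation}\label{eq:lagrange}
d_\tau+x\ell_\tau=J_x\le\delta+\theta x\ell .
\end{equation}

We first find $\tau$ with $d_\tau\le\delta$ and $\ell_\tau\le y$. Let $\tau^*>0$ be the least solution of $d_\tau=\delta$, or $\infty$ if there is none. Then $d_\tau\le\delta$ for all finite $\tau\le\tau^*$. If $\tau^*<\infty$ and $c_x(\tau^*)=0$ for some $x>0$, then $\tau^*$ is $x$-optimal, and \eqref{eq:lagrange} gives $\ell_{\tau^*}\le\theta\ell$.

Otherwise, either $\tau^*=\infty$ or $c_x(\tau^*)<0$ for all $x$, because $c_x(\tau^*)$ is continuous in $x$ and negative at $x=0$. In both cases the $x$-optimal threshold $\tau=\sup\{v:c_x(v)\ge0\}$ is at most $\tau^*$. For large $x$, \eqref{eq:lagrange} gives $\ell_\tau\le\theta\ell+\delta/x\le y$.

For the chosen $\tau$, $\p(V^\tau>t)-y\le\p(t<V^\tau\le\tau)$. So Lemma~\ref{lem:timer} applies with $Z=V^\tau$. The resulting $X$ is at most $\tau$, because $\ell_\tau\le y$.

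Run the timer policy with this law and the threshold rule on the same arrivals. By induction in \eqref{eq:pointer}, the index $p_j$ of the timer policy never exceeds that of the threshold rule. Indeed, when the indices are equal, a job served under the timer has $V_j\le X_j\le\tau$ and is also committed by the rule. Let $V_j$ now denote the offered wait under the threshold rule, which is independent of $X_j$. Under the timer, job $j$ waits at most $\min\{X_j,V_j\}$ and is offloaded only if $X_j<V_j$. By Lemmas~\ref{lem:regular} and~\ref{lem:timer}, the timer policy is feasible and has offload rate at most $\varphi(y)$. Let $\ell\to\eps$ and $y\to\theta\eps$.
\end{proof}

\section{The gap under correlated spot arrivals}\label{sec:correlated}
We now allow any stationary spot process. The upper bounds in this section hold against clairvoyant schedulers, and the lower bounds hold against online ones.

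\subsection{Serving the oldest job first}
\begin{theorem}\label{thm:fcfs}
For renewal jobs and stationary spots,
\[
\ell_\cP\le\ecv+\sqrt{2\ecv},
\]
and timer policies with exponential wait-times suffice. Conversely, let $h\ge1$ be an integer and $m=(h+1)(3h+2)/2$. There is an instance with $A=1$ and stationary spots in which
\[
\eps\le1/m,\qquad\ell_\cP\ge h/(4m).
\]
Hence the worst-case gap of $\cP$ is at most $1+\sqrt{(k-1)/2}$, and at least $(1/10-o(1))\sqrt k$ as $k\to\infty$.
\end{theorem}

In the lower bound, one missing spot leaves a backlog of one job, which delays a long run of later jobs. A single offload would clear it. However, each job in that run sees the same queue length and wait as a job in a much more common, harmless situation.

\begin{proof}
\emph{Upper bound.} Take a feasible clairvoyant scheduler with offload rate less than $y$. Let $I_j^*$ indicate that it serves job $j$ by a spot. Define $p_j^*$ by \eqref{eq:pointer} with these indicators, and put $W_j=I_j^*(s_{p_j^*}-a_j)$. Giving a set of jobs the earliest free spots in arrival order minimizes their total wait. So
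\begin{equation}\label{eq:W}
\sum_{j<n}W_j\le H_n .
\end{equation}

Run the timer policy with $X_j\sim\mathrm{Exp}(\gamma)$, independently of the clairvoyant scheduler, and let $D_j=(p_j-p_j^*)^+$. By \eqref{eq:pointer}, $D_{j+1}\le(D_j+I_j-I_j^*)^+$. The positive part matters only if $D_j=0$, $I_j=0$ and $I_j^*=1$. In that case $X_j<V_j\le W_j$. Thus
\[
D_{j+1}\le D_j+I_j-I_j^*+\one\{X_j<W_j\}.
\]
Summing shows that the timer policy offloads at most $L_n+\sum_{j<n}\one\{X_j<W_j\}$ of the first $n$ jobs. By \eqref{eq:W} and Jensen's inequality, its offload rate is at most $y+1-e^{-\gamma\delta}$.

Choose $\gamma=z/\delta$, where $z>0$ solves $z=y+1-e^{-z}$. The offload rate is then at most $z$. An exponential timer has $\E[T_j]=\p(I_j=0)/\gamma$, so the policy is feasible. From $e^{-z}\ge(2-z)/(2+z)$ we get $z^2\le y(2+z)$, and hence $z\le y+\sqrt{2y}$. Let $y\to\ecv$. The bound on the gap follows from $\ecv\le\eps$ and $C(\ecv)\ge2\sqrt{(k-1)\ecv}$.

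\emph{Lower bound.} In each unit time slot, a job arrives at the start and a batch of spots arrives at offset $U$. The batch sizes are periodic. One period consists of $K=h(h+1)/2$ \emph{short blocks} with sizes $(0,0,3)$, followed by a \emph{long block} of $h+1$ slots with sizes $(0,1,\dots,1,2)$. The period has $3K+h+1=m$ slots. We shift the spot pattern uniformly over one period. This makes it stationary, with $U$ uniform on $(0,1)$ and common to all slots. Under any scheduler, every block ends with an empty queue.

An online scheduler knows its position in the period once it has seen a batch of size $2$. Let it offload only the first job of each long block. Its offload rate is $1/m$. Its total wait is $3+3U$ in a short block and $hU$ in a long block. Set $\delta$ equal to its average delay.

Take a feasible policy in $\cP$, and let $\Lambda$ be its expected number of offloads per period. With $X^{(i)}\sim F_i$, put
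\[
q=1-\p(X^{(0)}\ge2+U\mid U)\,\p(X^{(1)}\ge1+U\mid U).
\]
Given $U$, this is the probability that at least one of the first two jobs of a short block is offloaded. So $\Lambda\ge K\E[q]$. Each offload in a short block reduces its total wait by at most $3$.

In a long block, let $Y$ be the number of consecutive jobs, from the first, that are served by spots, capped at $h$. The first job finds the queue empty and is offered the wait $1+U$. For $2\le i\le h$, if the first $i-1$ jobs are served, then the $i$th finds one job waiting and is also offered $1+U$. Hence
\[
\p(Y\ge i\mid U)\ge(1-q)^i\ge1-iq,\qquad 1\le i\le h .
\]
Summing gives $\E[Y]\ge h-K\E[q]\ge h-\Lambda$.

Every served job waits at least $U$, and $Y$ of them wait $1+U$. So the total wait in the long block is at least $hU+Y$ minus its number of offloads. Over a period, the policy's expected wait thus exceeds the budget $m\delta$ by at least $\E[Y]-3\Lambda\ge h-4\Lambda$. Feasibility forces $\Lambda\ge h/4$.

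Finally, take $h=\lceil\sqrt k\rceil$, so that $m=(3/2+o(1))k$. The gap is at least
\[
\frac{m+(k-1)h/4}{m+k-1}=\Big(\frac1{10}+o(1)\Big)\sqrt k .\qedhere
\]
\end{proof}

\subsection{Serving the newest job first}
\begin{theorem}\label{thm:lcfs}
For renewal jobs and stationary spots,
\[
\ell_{\rm LCFS}\le\varphi(\ecv),
\]
and one wait-time law for all jobs suffices. Over these instances, both $C(\ell_{\rm LCFS})/C(\ecv)$ and $C(\ell_{\rm LCFS})/C(\eps)$ have supremum $\omega_k$.
\end{theorem}

Under LCFS a lasting backlog is carried by the same old jobs, whose timers eventually remove it. The idea of using a stack to split a system into separate waiting problems is due to Lu and Chen~\cite{luchen}. We need a version that compares the whole distribution of waits.

\begin{proof}
Let $B_j$ be the first $t$ such that $(a_j,a_j+t]$ contains more spots than job arrivals, or $\infty$ if there is none. All $B_j$ have the law of $B=B_0$. Under LCFS, job $j$ cannot be waiting after $a_j+B_j$, since all those spots would have had to serve later jobs. With IID finite wait-times $X_j$, it therefore waits at most $\min\{X_j,B_j\}$, and is offloaded only if $X_j<B_j$. By Lemma~\ref{lem:timer}, it suffices to prove that for every $y>\ecv$,
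\begin{equation}\label{eq:B}
\int_0^\infty(\p(B>t)-y)^+dt\le\delta .
\end{equation}

For a finite set $G$ of jobs, let $B_j(G)$ be the LCFS wait of $j$ when only the jobs in $G$ arrive and none is offloaded. Let $\nu_t(G)$ count the $j\in G$ with $B_j(G)>t$. We claim that deleting one job lowers $\nu_t$ by at most one.

The LCFS assignment can be built by taking jobs from latest to earliest and giving each the first free spot after its arrival. After job $j_0$ is deleted, exactly one extra spot is free at each later stage of this procedure. So the jobs that change spots form a chain $j_1>\dots>j_s$ below $j_0$, in which $j_i$ takes the old spot of $j_{i-1}$. Since $j_i$ arrived earlier, its new wait is at least the old wait of $j_{i-1}$. Every old wait except that of $j_s$ is thus matched to a distinct new wait at least as long. This proves the claim.

Take a feasible clairvoyant scheduler with offload rate less than $y$. Let $E_n$ be the first $n$ jobs, and let $G_n\subseteq E_n$ be those it serves by spots. The claim gives $\nu_t(E_n)\le L_n+\nu_t(G_n)$. The integral of $\nu_t(G_n)$ over $t$ is the total LCFS wait of $G_n$. Without offloads, the total wait does not depend on the service order, so by \eqref{eq:W} it is at most $H_n$. For large $n$ we get
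\[
\int_0^\infty\Big(\frac{\E[\nu_t(E_n)]}n-y\Big)^+dt\le\frac{\E[H_n]}n .
\]
The events $\{B_j(E_n)>t\}$ and $\{B_j>t\}$ agree unless $a_n\le a_j+t$. The expected number of such $j<n$ is bounded in $n$. Hence $\E[\nu_t(E_n)]/n\to\p(B>t)$, and Fatou's lemma gives \eqref{eq:B}.

Both suprema are at most $\omega_k$ by \eqref{eq:omega} and $\ecv\le\eps$. They are at least $\omega_k$ by Theorem~\ref{thm:lower} with $y=e^{-\omega_k}$.
\end{proof}

\section{Related Work}
The model and the class $\cP$ come from~\cite{source}. Wu et al.~\cite{wu} and Bhuyan et al.~\cite{ross} study a single job with a hard deadline. The $\sqrt k$ competitive ratio reported in~\cite{ross} concerns that problem, under adversarial availability, and is distinct from the gap in Theorem~\ref{thm:fcfs}.

Admission control based on workload is classical~\cite{doshi,johansen}. Lemma~\ref{lem:threshold} is a result of that kind for a system in which unused spots are lost. Spencer, Sudan and Xu~\cite{ssx} compare online and clairvoyant admission in a Poisson system with service tokens in heavy traffic. Their policies are built from the return times that we call $B_j$. The closest precedent for Theorem~\ref{thm:lcfs} is the work of Lu and Chen~\cite{luchen} on switching off idle servers. They combine a stack with randomized ski rental~\cite{karlin} and obtain the ratio $e/(e-1)$ for a sum of running and switching costs. A guarantee on such a sum permits the delay to exceed its bound, which is not allowed here. The function $y-y\ln y$ also appears in the prophet inequality of Hill and Kertz for bounded sequences~\cite{hillkertz}. Lasting backlogs under FCFS, and LCFS as a remedy, are familiar in systems practice~\cite{codel,maurer}.

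\section{Final Thoughts}
For Poisson jobs and renewal spots, the worst-case factor by which the policy class of~\cite{source} can be improved is exactly $\omega_k$. This is about $1.46$ at $k=3$ and $2.10$ at $k=10$. Finite wait-times are essential to the guarantee, since admission control alone can lose the full factor $k$. The $\sqrt k$ lower bound for correlated spots matters only for large $k$: for $k\le10$, Theorem~\ref{thm:fcfs} keeps the gap below $3.13$. We have not determined whether the factor $2$ in Theorem~\ref{thm:upper} can be removed for non-Poisson jobs, nor the best constant in Theorem~\ref{thm:fcfs}. Our wait-time laws also depend on the arrival laws, and learning them during operation is left open.

\end{document}
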